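# BIN PACKING: A SHORT PROOF OF ASYMPTOTIC EXACTNESS FOR ASYMMETRIC AND REGULAR WEIGHTS

Claude

*Autonomous unpublished manuscript*

## 1.

In the one-dimensional bin packing problem, a list of objects with weights \(a_1,\dots,a_n\) is to be distributed among as few bins of capacity \(B\) as possible. The problem is NP-hard (see [1]), so one looks for fast algorithms that are nearly optimal on random lists.

Gimadi and Zalyubovskii (see [2], [3]) proposed such an algorithm \(\tilde{\mathcal A}\) for independent integer weights with a known \(B\)-asymmetric or \(B\)-regular distribution. It packs an "estimative" list built from the distribution and puts the actual objects into the places so reserved. It refuses the input if the number of objects of some weight is far from its mean. Let \(\alpha\) be the mean weight divided by \(B\). The main result of [3] (Theorems 2 and 3 there) asserts asymptotic exactness for \(B=o(n/\ln n)\) in the asymmetric case and for \(B/\alpha=o(n/\ln n)\) in the regular case. The relative error is \(O(\sqrt{B\ln n/(\alpha n)})\) and the probability of failure is \(O(B/n^2)\). (In the text available to us, Theorem 3 is worded with \(B/\alpha=o(\ln n)\), but its proof is written for the wider range.)

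One correction is necessary. In the wider range \(\tilde{\mathcal A}\) may refuse almost every input, so the assertion taken literally is false there. We replace the refusal by packing the objects that have no reserved place into extra bins. This changes no packing that \(\tilde{\mathcal A}\) produces. For the completed algorithm we prove both theorems in the whole range, with the same order of error and with probability of failure at most \(2/n^2\). For the unchanged algorithm we prove Theorem 3 of [3] as worded.

The proof uses one norm. The excess over the optimum is controlled by the distance between the actual list and the estimative list, and both lists are close to the mean. In [3] the two classes are treated separately, each with its own upper and lower bounds for the number of bins, and the regular class requires three sums over dyadic levels. Here these computations are replaced by the triangle inequality and one application of the Cauchy–Schwarz inequality. The main proof quotes no lemma of [2], [3] and no theorem on large deviations.

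The ingredients have precedents. Sending objects without a reserved place to extra bins is usual in online packing (see [4]–[6]). The closest analysis is that of Angelopoulos, Kamali and Shadkami (see [7]). For constant \(B\), they bound the loss of a packing prepared in advance by the unweighted \(\ell_1\)-error of the predicted frequencies, at the price of a factor \(B\). Weighting the norm avoids this factor. Our Lemma 3 adapts the standard proof of the Bretagnolle–Huber–Carol inequality (see [8], Proposition A.6.6). The works [4]–[7] concern other algorithms, and we know of no later proof of the theorems of [3].

Sections 2 and 3 contain the definitions. Section 4 treats deterministic lists. In Section 5 we describe the algorithms for random lists, and in Section 6 we prove the main theorem. Section 7, on which that proof does not depend, deals with the refusal rule.

## 2.

Let \(F^*(S)\) be the least number of bins for a list \(S\), and let \(F_{\mathcal A}(S)\) be the number used by an algorithm \(\mathcal A\). A refusal counts as \(F_{\mathcal A}(S)=\infty\). The algorithm *satisfies the estimates* \((\varepsilon_n,\delta_n)\) on random lists of length \(n\) if

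\[
\Pr\{F_{\mathcal A}(S)>(1+\varepsilon_n)F^*(S)\}\le\delta_n .
\]

It is *asymptotically exact* if this holds with \(\varepsilon_n\to0\) and \(\delta_n\to0\). The capacity and the distribution may depend on \(n\).

## 3.

All weights lie in \(I_B=\{1,\dots,B\}\). Following [3], we call a non-negative function \(f\) on \(I_B\)

- *\(B\)-asymmetric* if \(f(r)\le f(B-r)\) for \(r<B/2\);
- *\(b\)-symmetric* if \(f(r)=f(b-r)\) for \(r<b\) and \(f(r)=0\) for \(r>b\);
- *\(B\)-regular* if \(B=2^Q\) and \(f=f^{(1)}+\dots+f^{(Q)}\), where \(f^{(k)}\) is \(2^k\)-symmetric.

Let \(\chi_S(r)\) be the number of objects of weight \(r\) in \(S\). A list is \(B\)-asymmetric or \(B\)-regular if \(\chi_S\) is so, with integer-valued components in the latter case. Differences of lists are taken as multisets. We put

\[
\|f\|=\sum_{r=1}^B\frac rB\,|f(r)| .
\]

Thus \(\|\chi_S\|\) is the total weight of \(S\) measured in bins, and \(F^*(S)\ge\|\chi_S\|\).

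## 4.

The Next Fit rule \(NF\) puts each object into the current bin if it fits, and opens a new bin otherwise. A *\(b\)-bundle* is a set of one or two objects of total weight \(b\).

The algorithm \(\mathcal A\) of [2], [3] has two versions. In the asymmetric case it forms as many \(B\)-bundles as possible, gives each a bin, and packs the rest by \(NF\). In the regular case, at the stages \(k=Q,\dots,1\), it forms as many \(2^k\)-bundles as possible from the unused objects. It then applies \(NF\) to the bundles in this order, followed by the remaining objects.

The next lemma comes from [2], [3]; for the divisibility argument see also [9]. We include a proof.

**Lemma 1.** *The corresponding version of \(\mathcal A\) packs every \(B\)-asymmetric or \(B\)-regular list optimally.*

**Proof.** In an asymmetric list every object lighter than \(B/2\) finds a partner. So \(\mathcal A\) uses one bin for each object heavier than \(B/2\), and \(\lceil m/2\rceil\) bins for the \(m\) objects of weight \(B/2\). These objects alone need that many bins.

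A regular list can be partitioned into bundles whose weights are powers of two. We claim that before stage \(k\) the unused objects have such a partition with bundle weights at most \(2^k\). Given one, we may regard each object of weight \(2^{k-1}\) as a bundle by itself. The \(2^k\)-bundles are then exactly those containing an object heavier than \(2^{k-1}\). Up to an exchange of equal objects, stage \(k\) removes all these bundles, and otherwise only objects of weight \(2^{k-1}\). The claim follows by induction, and only objects of weight 1 can remain at the end.

Hence \(NF\) receives powers of two in non-increasing order. The free space in the current bin is always a multiple of the next weight, so all bins but the last are full. \(\square\)

Let \(T\) be a list that has already been packed. To *pack \(S\) along \(T\)*, put as many objects of \(S\) as possible into the places of equal objects of \(T\), pack \(S\setminus T\) into new bins by \(NF\), and discard the empty bins.

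**Lemma 2.** *If \(T\) is packed optimally, then packing \(S\) along \(T\) uses at most \(F^*(S)+2\|\chi_S-\chi_T\|+2\) bins.*

**Proof.** Two consecutive bins of \(NF\) hold a weight greater than \(B\), so \(F_{NF}(L)\le2\|\chi_L\|+1\) for every list \(L\). The number of bins used is at most

\[
F^*(T)+F_{NF}(S\setminus T)\le F^*(S)+F_{NF}(T\setminus S)+F_{NF}(S\setminus T),
\]

and \(\|\chi_{T\setminus S}\|+\|\chi_{S\setminus T}\|=\|\chi_S-\chi_T\|\). \(\square\)

## 5.

From now on \(S\) consists of \(n\ge3\) independent weights with \(\Pr\{a_i=r\}=p_r\), where \(p\) is \(B\)-asymmetric or \(B\)-regular. Put

\[
\alpha=\|p\|,\qquad N=n\alpha,\qquad \varepsilon=\sqrt{\frac{B\ln n}{N}},\qquad \Delta_r=2\sqrt{np_r(1-p_r)\ln n}.
\]

We keep the estimative lists \(\tilde S\) of [3]. For asymmetric \(p\),

\[
\chi_{\tilde S}(r)=\lfloor np_r+\Delta_r\rfloor . \tag{1}
\]

This list is asymmetric. Indeed, for \(r<B/2\) the numbers \(x=p_r\) and \(y=p_{B-r}\) satisfy \(x\le y\) and \(y(1-y)-x(1-x)=(y-x)(1-x-y)\ge0\).

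For regular \(p=\sum_k p^{(k)}\), with \(\varphi(x)=nx+2\sqrt{nx\ln n}\),

\[
\chi_{\tilde S}(r)=\lfloor\varphi(p^{(Q)}_r)\rfloor+\sum_{k<Q}\lceil\varphi(p^{(k)}_r)\rceil . \tag{2}
\]

This list is regular, because its \(k\)-th term is \(2^k\)-symmetric. (We take the directions of rounding from the proofs of Lemmas 5 and 7 in [3]. Section 6 is valid for any decomposition of \(p\) and any directions that depend on \(k\) alone.)

The algorithm \(\mathcal A^+\) packs \(\tilde S\) by \(\mathcal A\) and then packs \(S\) along \(\tilde S\). The algorithm \(\tilde{\mathcal A}\) of [3] does the same on the set

\[
S_\Delta=\{S:\ |\chi_S(r)-np_r|\le\Delta_r\ \text{for all } r\in I_B\},
\]

where no extra bins are needed (see Section 7), and refuses all other lists. So the completion costs only one pass of \(NF\).

## 6.

We show that both \(\chi_S\) and \(\chi_{\tilde S}\) are close to \(np\).

**Lemma 3.** *If \(\varepsilon\le1\), then \(\Pr\{\|\chi_S-np\|>3\varepsilon N\}\le(2/n^2)^B\).*

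**Proof.** For a choice of signs \(\sigma:I_B\to\{-1,1\}\), put \(\xi_i=\sigma(a_i)a_i/B\) and

\[
Z_\sigma=\sum_{r=1}^B\sigma(r)\frac rB(\chi_S(r)-np_r)=\sum_{i=1}^n(\xi_i-\mathbf E\xi_i).
\]

We have \(|\xi_i|\le1\) and \(\mathbf E\xi_i^2\le\alpha\). Since \(e^x\le1+x+x^2\) for \(|x|\le1\), it follows that \(\mathbf Ee^{\varepsilon\xi_i}\le\exp(\varepsilon\mathbf E\xi_i+\varepsilon^2\alpha)\). By independence and Markov's inequality,

\[
\Pr\{Z_\sigma>3\varepsilon N\}\le\exp(\varepsilon^2N-3\varepsilon^2N)=n^{-2B}.
\]

Finally, \(\|\chi_S-np\|\) is the largest of the \(2^B\) sums \(Z_\sigma\). \(\square\)

**Lemma 4.** *We have \(\|\Delta\|\le3\varepsilon N\) and \(\|\chi_{\tilde S}-np\|\le3\varepsilon N+2B\).*

**Proof.** Split the probabilities \(p_r\) into at most \(2B\) non-negative parts \(q_j\) in all, and let \(r_j\) be the weight to which \(q_j\) belongs. By the Cauchy–Schwarz inequality and \(r_j\le B\),

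\[
\sum_j\frac{r_j}{B}\,2\sqrt{nq_j\ln n}\le2\Bigl(2B\ln n\sum_j\frac{r_j}{B}\,nq_j\Bigr)^{1/2}=2\sqrt2\,\varepsilon N\le3\varepsilon N .
\]

Taking the \(p_r\) themselves as the parts gives the first inequality.

The list (1) comes from these same parts. The list (2) comes from the parts \(p^{(k)}_r\), \(r\le2^k\), of which there are \(2+4+\dots+2^Q<2B\). In both lists each \(nq_j\) is replaced by an integer within \(2\sqrt{nq_j\ln n}+1\) of it. This gives the second inequality. \(\square\)

**Theorem 1.** *Let \(p\) be \(B\)-asymmetric or \(B\)-regular, \(n\ge3\), and \(\varepsilon\le1/6\). Then the inequality*

\[
F_{\mathcal A^+}(S)\le(1+30\varepsilon)F^*(S) \tag{3}
\]

*holds with probability at least \(1-(2/n^2)^B\). It also holds for every \(S\in S_\Delta\).*

**Proof.** Suppose that \(\|\chi_S-np\|\le3\varepsilon N\). This event has the required probability by Lemma 3, and it contains \(S_\Delta\) by Lemma 4. Note that \(2\le2B\le2\varepsilon^2N\le\varepsilon N\). Lemma 4 and the triangle inequality give \(\|\chi_S-\chi_{\tilde S}\|\le7\varepsilon N\). By Lemmas 1 and 2,

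\[
F_{\mathcal A^+}(S)-F^*(S)\le14\varepsilon N+2\le15\varepsilon N .
\]

On the other hand, \(F^*(S)\ge\|\chi_S\|\ge N-3\varepsilon N\ge N/2\). \(\square\)

**Corollary.** *The algorithm \(\mathcal A^+\) is asymptotically exact, with \(\delta_n\le2/n^2\) for large \(n\), in each of the following cases:*

*(a) \(p\) is \(B\)-regular and \(B/\alpha=o(n/\ln n)\); here \(\varepsilon_n=O(\sqrt{B\ln n/(\alpha n)})\);*

*(b) \(p\) is \(B\)-asymmetric and \(B=o(n/\ln n)\); here \(\varepsilon_n=O(\sqrt{B\ln n/n})\).*

**Proof.** Part (a) is immediate. In (b) we have \(\alpha\ge1/2\), because of the two weights \(r\) and \(B-r\) the larger is at least as probable. \(\square\)

**Remark.** For asymmetric \(p\) the remaining range \(\varepsilon>1/6\) is trivial. By Hoeffding's inequality (see [10], Chap. 2), a sum of \(n\) independent variables with values in \([0,1]\) falls \(t\) or more below its mean with probability at most \(e^{-2t^2/n}\). So \(F^*(S)\ge\|\chi_S\|\ge n/4\) with probability at least \(1-e^{-n/8}\). Then (3) holds because at most \(n\) bins are used.

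## 7.

We return to the unchanged algorithm.

**Theorem 2.** *Under the assumptions of Theorem 1, \(\tilde{\mathcal A}\) satisfies the estimates \((30\varepsilon,\ B/(4\ln n))\). In particular, it is asymptotically exact for \(B\)-asymmetric or \(B\)-regular \(p\) with \(B/\alpha=o(\ln n)\). If, in addition to the assumptions of Theorem 1, every non-zero variance \(np_r(1-p_r)\) is at least \(\ln^3n\), then it satisfies the estimates \((30\varepsilon,\ 8B/n^2)\).*

**Proof.** Let \(S\in S_\Delta\). Every object of \(S\) then has a place in \(\tilde S\). This is clear for (1). For (2), the function \(\varphi\) is subadditive and only one term is rounded down, so

\[
\chi_S(r)\le\varphi(p_r)\le\sum_k\varphi(p_r^{(k)})<\chi_{\tilde S}(r)+1 .
\]

Thus \(\tilde{\mathcal A}\) and \(\mathcal A^+\) agree on \(S_\Delta\), and (3) applies.

It remains to bound the probability of refusal. The variable \(\chi_S(r)\) is binomial with variance \(v=np_r(1-p_r)\), and weights with \(v=0\) almost surely cause no refusal. For the others, Chebyshev's inequality gives \(\Pr\{|\chi_S(r)-np_r|>\Delta_r\}\le1/(4\ln n)\). If \(v\ge\ln^3n\), Bernstein's inequality (see [10], Chap. 2) bounds the same probability by

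\[
2\exp\Bigl(-\frac{\Delta_r^2}{2v+2\Delta_r/3}\Bigr)\le2\exp\Bigl(-2\ln n+\frac43\Bigr)<\frac8{n^2}.
\]

Summing over \(r\) completes the proof. \(\square\)

**Remark.** In the whole range of the Corollary the refusal rule cannot be kept. Let \(B=2^Q\) with \(\sqrt n\le B<2\sqrt n\). Put \(p_r=1/(16n\ln n)\) for \(r<B\), and give the remaining probability to the weight \(B\). This distribution is \(B\)-symmetric, hence both asymmetric and regular, and \(B/\alpha=O(\sqrt n)\). For \(r<B\),

\[
np_r+\Delta_r\le\frac1{16\ln n}+\frac12<1,
\]

so a single object lighter than \(B\) causes a refusal. Therefore

\[
\Pr\{S\in S_\Delta\}\le p_B^{\,n}\le\exp\Bigl(-\frac{B-1}{16\ln n}\Bigr)\to0 .
\]

The bound \(O(B/n^2)\) in Theorem 1 of [3] fails here. It rests on a Gaussian estimate of binomial tails which is valid for fixed \(p_r\), but not uniformly as \(np_r\to0\).
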